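# The Exact Stability Region of SCOPE on Arbitrarily Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

SCOPE is a distributed form of SVRG in which each Worker takes $M$ local steps of size $\eta$ with a proximal term of weight $c$. For $L$-smooth losses and $\mu$-strongly convex local objectives, Zhao et al. proved linear convergence when $c>L-\mu$, $\eta=O(\mu/L^2)$ and $M$ is large enough. We replace these conditions by one explicit number $S$. For $\eta\le 1/(L+c)$ and exact local gradients, SCOPE converges on every instance if and only if $S<1$. The same criterion is exact for the stochastic algorithm with strongly convex losses, under an explicit step size bound. Nonconvex losses require a margin proportional to $\eta$. As a consequence, we obtain the sharp threshold for $c$ in closed form. It is below $L/7$, and it is negative exactly when $\kappa=L/\mu<3+2\sqrt2$. We also determine the worst-case rate up to an absolute constant. With the best tuning, the squared error falls by a factor $e$ every $\kappa/14+O(\sqrt\kappa)$ iterations, and the constant $14$ cannot be improved.

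## 1 Introduction

Training a model on $n$ instances often amounts to the finite-sum problem
$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^nf_i(w),$$
where $f_i$ is the loss on instance $i$. Regularized logistic regression and ridge regression are typical examples. On one machine, such problems are solved efficiently by variance-reduced methods like SVRG (Johnson and Zhang 2013).

On a cluster, a common design is to compute the full gradient, let each machine optimize a corrected copy of its own objective, and average the results. DANE (Shamir, Srebro, and Zhang 2014) solves the local problems exactly. FedLin (Mitra et al. 2021) takes several local gradient steps. SCOPE (Zhao et al. 2017) takes local SVRG steps with a proximal term, and it contains the basic forms of the other two as a limit and a special case.

These methods can diverge when the machines hold different kinds of data. Existing guarantees prevent this by imposing a large proximal weight, a short local horizon, or similarity between machines. To our knowledge, none of them locates the point at which convergence is lost for general smooth strongly convex objectives.

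In this paper, we locate that point for the unmodified SCOPE algorithm under its original assumptions. The table compares the two analyses.

| | Zhao et al. (2017) | This paper |
|---|---|---|
| Proximal weight | $c>L-\mu$ | $c>c^*$, where $c^*<L/7$ is sharp |
| Step size at $c=L$ | $O(\mu/L^2)$ | $\Theta(1/L)$ |
| Inner loop length | above a threshold | every $M\ge1$ |
| Case $c=0$ | heuristic discussion | exact criterion |
| Iterations per factor $e$, best tuning | bound exceeds $\kappa/2$ | $\kappa/14+O(\sqrt\kappa)$, sharp |

The main finding is that quadratic objectives determine the stability region, although the iteration is nonlinear and stochastic.

Our lower bounds concern SCOPE with constant parameters and $\eta\le1/(L+c)$. They show that its linear dependence on $\kappa$ is unavoidable. Accelerated algorithms attain the order $\sqrt\kappa$, which is optimal (Arjevani and Shamir 2015), and we do not improve that order.

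## 2 SCOPE

### 2.1 Framework

There is one Master and there are $p\ge2$ Workers. The instances are split arbitrarily into sets $\mathcal D_1,\dots,\mathcal D_p$ of size $q=n/p$. Worker $k$ has the local objective $F_k=\frac1q\sum_{i\in\mathcal D_k}f_i$. Iteration $t$ has three steps.

1. The Master broadcasts $w_t$, collects the local gradients, and broadcasts $z=\nabla P(w_t)$.
2. Worker $k$ sets $u_{k,0}=w_t$. For $m=0,\dots,M-1$, it draws $i\in\mathcal D_k$ uniformly, independently of all other draws, and sets
$$u_{k,m+1}=u_{k,m}-\eta\big(\nabla f_i(u_{k,m})-\nabla f_i(w_t)+z+c(u_{k,m}-w_t)\big).\tag{1}$$
3. The Master sets $w_{t+1}=\frac1p\sum_k\sum_{m=1}^M\pi_mu_{k,m}$.

We treat both original output rules: the *last iterate* ($\pi_M=1$) and the *average* ($\pi_m=1/M$). An iteration costs two exchanges with the Master and $O(q+M)$ gradients per Worker.

The case $q=1$ describes exact local gradients. In that case, $c=0$ with the last iterate gives FedLin with equal workloads and no compression, and $M\to\infty$ gives DANE with unit step parameter.

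### 2.2 Earlier Analyses

Several later analyses measure heterogeneity by a smoothness constant $\delta$ of the differences $F_k-P$. Cen et al. (2020) study a variant of SCOPE with convex losses under $c>4\delta-\mu$. Jiang, Rodomanov, and Stich (2024) analyze inexact DANE under $c\ge2\delta$. Tovmasyan et al. (2026) give rates, tight up to constants, for SCAFFOLD with delayed corrections under $\eta M\delta\le1/(3\sqrt2)$.

These results are stronger than ours when $\delta\ll L$, as are results for favorable partitions (Zhao et al. 2018). For an arbitrary partition, even the averaged version of $\delta$ can equal $(L-\mu)/2$. The condition $c\ge2\delta$ then returns to $c\ge L-\mu$. Without similarity, Mitra et al. (2021) use $\eta ML=1/6$ for $c=0$. We show that the true limit for large $\kappa$ is about $6.83$.

Exact worst-case analyses exist for related methods. Wang and Wang (2026) study local updates through numerically solved performance estimation problems. Tian, Chai, and Xu (2026) derive exact rates for gradient tracking.

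We use several known tools. The iteration matrix for quadratics appears in Shamir, Srebro, and Zhang (2014) and in the discussion of $c$ by Zhao et al. (2017). Our hard instance is the two-eigenvalue configuration familiar from Kantorovich's inequality. The upper bound uses the product space of Pierra (1984) and the smooth convex interpolation inequality (Nesterov 2004; Taylor, Hendrickx, and Glineur 2017). The new ingredient is an invariant of the inner loop, inequality (14), which holds for every loop length and accounts for sampling noise.

## 3 Convergence of SCOPE

This section states the results. Proofs are in the appendix. We keep the two assumptions of Zhao et al. (2017), which allow individual losses to be nonconvex.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Local strong convexity).** Every $F_k-\frac\mu2\|\cdot\|^2$ is convex.

Unless stated otherwise, $0<\mu<L$, $c\ge0$, $M\ge1$ and $0<\eta\le1/(L+c)$. Let $w^*$ minimize $P$, and put $\ell=L-\mu$. Define
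$$r=1-\eta(\mu+c),\quad a=1-\eta(L+c),\quad \alpha_m=\eta\sum_{j=0}^{m-1}r^j,\quad\beta_m=\eta\sum_{j=0}^{m-1}a^j,\tag{2}$$
and let $\alpha=\sum_m\pi_m\alpha_m$ and $\beta=\sum_m\pi_m\beta_m$. A Worker with constant curvature $\mu$ moves by $-\alpha z$, and one with constant curvature $L$ moves by $-\beta z$. The *stability index* $S$ is defined by
$$D=\alpha-\beta,\qquad s=\sqrt{1-\frac{L\beta}2},\qquad\lambda=\frac L{1+s},\qquad S=\frac{\lambda^2D}{2\ell}.\tag{3}$$
We also write $B=1+\ell\alpha_M$.

To measure the sampling noise, let $\nu$ satisfy
$$\frac1q\sum_{i\in\mathcal D_k}\|\nabla(f_i-F_k)(x)-\nabla(f_i-F_k)(y)\|^2\le\nu^2\|x-y\|^2\tag{4}$$
for all $k,x,y$. Assumption 1 always permits $\nu=L$, and exact local gradients give $\nu=0$. The *noise margin* $\zeta$ is defined in one of two ways.

- **Case A (no further assumption).** Take $\zeta=2\eta\nu^2\alpha_MB^2$.
- **Case B.** If every $f_i$ is $\mu$-strongly convex and $\ell(\eta+\beta_M)\le1$, take $\zeta=0$.

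Case B includes regularized logistic regression. Its step size condition holds for all $M$ if, for example, $c\ge L/7$ and $\eta\le1/(8L)$.

**Lemma 1.**

(i) $D\le\ell\alpha\beta$, and $\alpha_m-\beta_m\le\ell\alpha_m\beta_m$ for every $m$.

(ii) $\alpha_M\le2\alpha$ and $\beta_M\le2\beta$.

(iii) $S\le S_\infty$, and $S\to S_\infty$ as $M\to\infty$, where
$$S_\infty=\frac{\big(\sqrt{2L+2c}-\sqrt{L+2c}\big)^2}{\mu+c}.\tag{5}$$

(iv) If $S<1$, then $L\alpha<7$ and $B<15$.

**Lemma 2.** If $\gamma:=1-S-\zeta>0$, then
$$\mathbb E[P(w_{t+1})\mid w_t]\le P(w_t)-\frac{\gamma\beta}2\|\nabla P(w_t)\|^2 .$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $\gamma=1-S-\zeta>0$. Then, for either output rule and all $t\ge0$,
$$\mathbb E\|w_t-w^*\|^2\le\frac{29B^2}\gamma\Big(1-\frac1\tau\Big)^t\|w_0-w^*\|^2,\qquad\tau=\frac1{2\mu\alpha}+\frac{4B^2}\gamma .$$

**Theorem 2.** Let $p\ge2$, $q\ge1$ and $d\ge3$. There are $L$-smooth, $\mu$-strongly convex quadratic losses with $\nu=0$, and a point $w_0\ne w^*$, such that
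$$\|w_t-w^*\|=\varrho^t\|w_0-w^*\|,\qquad\varrho=\max\{1-\mu\alpha,\ 1-2s(1-S)\}.$$
In particular, the iterates do not converge to $w^*$ if $S\ge1$, and they diverge geometrically if $S>1$.

Thus, with exact local gradients or in Case B, **SCOPE converges on every instance if and only if $S<1$.** In Case B, sampling does not shrink the stability region.

The two theorems also determine the rate for these classes. For $S<1$, let $1-1/\tau^*$ be the supremum of $\limsup_t(\mathbb E\|w_t-w^*\|^2)^{1/t}$ over instances and starting points. Then
$$\max\Big\{\frac1{2\mu\alpha},\frac1{4(1-S)}\Big\}\le\tau^*\le\frac1{2\mu\alpha}+\frac{900}{1-S}.\tag{6}$$
The bounds agree up to an absolute constant. Their ratio tends to one when $\mu\alpha/(1-S)\to0$.

Theorem 1 covers all parameters covered by the original proof. That proof uses $c>L-\mu$ and, to discard its term $a_m$, the bound $3\eta(L^2+c^2)\le\mu+c-L$. These imply $\eta\le1/(L+c)$ and $L\alpha<1$. With $\nu=L$, we then have
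$$S\le\frac{\lambda^2\alpha\beta}2\le\frac{1-s}{1+s}<0.18,\qquad
\zeta\le\frac{2\eta L^2(L+c)^2}{(\mu+c)^3}\le\frac{4L^2(\mu+c-L)}{3(\mu+c)^3}\le\frac{16}{81},$$
so $\gamma>0.6$.

## 4 Impact of Parameter $c$

### 4.1 The Sharp Threshold

Define
$$c^*=\frac{\sqrt{16L^2-24L\mu+16\mu^2}-3(L+\mu)}7.\tag{7}$$
We have $c^*\le(L-3\mu)/7$, and $c^*/L\to1/7$ as $\kappa\to\infty$. Moreover, $c^*<0$ exactly when $\kappa<3+2\sqrt2$.

**Theorem 3.**

(a) If $c>c^*$, then $S_\infty<1$. SCOPE converges linearly for every $M\ge1$ and both output rules, provided that
$$\eta\nu^2<\frac{(1-S_\infty)(\mu+c)^3}{2(L+c)^2}.$$
If every $f_i$ is $\mu$-strongly convex, the condition $\eta\le\frac{\mu+c}{(L-\mu)(L+c)}$ may be used instead.

(b) If $0\le c<c^*$, then for every $\eta\le1/(L+c)$ and all sufficiently large $M$, SCOPE diverges on some instance with strongly convex quadratic losses.

(c) Let $\kappa\ge2$, let $q$ be even, and let $c^*<c\le L-\mu$. If $\eta L>128p(1-S_\infty)$, then for all sufficiently large $M$, last-iterate SCOPE diverges in mean square on some instance satisfying Assumptions 1 and 2.

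For any fixed ratio $c/L>1/7$, part (a) allows a step size of order $1/L$, independent of $\mu$. Part (c) shows that the margin in Case A cannot be removed. For fixed $p$, nonconvex losses force $\eta$ to shrink in proportion to $1-S_\infty$ near the threshold.

Zhao et al. (2017) illustrate the role of $c$ with $F_1(w)=(w-1)^2$, $F_2(w)=100(w-10)^2$, $\eta=10^{-5}$ and $M=4000$. Their theorem needs $c>198$ for this example. Evaluating (3) with $\mu=2$, $L=200$ and the last iterate gives the following values.

| $c$ | 0 | 1 | 5 | 10 |
|---|---|---|---|---|
| Convergence reported by Zhao et al. | No | No | No | Yes |
| $S$ | 1.16 | 1.13 | 1.03 | 0.92 |

Theorem 1 explains the convergent run, and the three failures lie outside the stability region.

### 4.2 The Best Choice of $c$

**Theorem 4.** Let $\kappa\ge14$.

(a) If $c$, $\eta$, $M$ and the output rule make SCOPE converge on all instances, then some instance has $\|w_t-w^*\|^2\ge(1-14/\kappa)^t\|w_0-w^*\|^2$ for all $t$.

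(b) Put $\varepsilon=\kappa^{-1/2}$, $c=(1+\varepsilon)L/7$, $\eta=\varepsilon/(3600L)$ and $M=\lceil\ln(1/\varepsilon)/(\eta c)\rceil$, and use the last iterate. Then Theorem 1 holds with $\tau=\kappa/14+O(\sqrt\kappa)$. If every $f_i$ is $\mu$-strongly convex, the same holds with $\eta=1/(8L)$, for which $M=O(\log\kappa)$.

Both original theorems have contraction factors above $c/(2\mu+c)$ with $c>L-\mu$. This corresponds to $\tau>\kappa/2$. For large $\kappa$, Theorem 4 gains a factor of seven and shows that no further gain is possible.

### 4.3 Removing the Proximal Term

**Corollary 1.** Let $c=0$ and use the last iterate. If $\eta ML<4+2\sqrt2\approx6.828$, then $S<1$ for every $\kappa$. If $\eta ML\ge6.84$, then $S>1$ for all sufficiently small $\mu$.

### 4.4 Removing Local Convexity

The threshold remains sharp when Assumption 2 is dropped.

**Corollary 2.** Suppose only that Assumption 1 holds, and set $\mu=-L$ in all definitions. If $c>\sqrt{8/7}\,L$ and $\eta$ satisfies the first condition of Theorem 3(a), then for every $M$,
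$$\frac1T\sum_{t<T}\mathbb E\|\nabla P(w_t)\|^2\le\frac{2(P(w_0)-\inf P)}{\gamma\beta T}.$$
If $P$ is also $\mu_P$-strongly convex, its expected optimality gap contracts by the factor $1-\gamma\beta\mu_P$ in each iteration.

If $c<\sqrt{8/7}\,L$ and $p\ge3$, then for all sufficiently large $M$, SCOPE diverges on some instance with strongly convex $P$.

## 5 Conclusion

One explicit index decides whether SCOPE converges on all partitions, both with exact local gradients and in Case B. It yields the sharp threshold for the proximal weight and the best possible leading constant in the rate. Three questions remain open: step sizes above $1/(L+c)$, the exact noise margin for nonconvex losses, and the exact rate at finite $\kappa$.

## Appendix

Write $\sigma=\mu+c$ and $K=L+c$. The sequences $\alpha_m$ and $\beta_m$ are nondecreasing, with $\alpha_m\le1/\sigma$ and $\beta_m\le1/K$. Hence $1/2\le s^2<1$. Definition (3) gives
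$$\lambda\beta=2(1-s),\qquad\lambda-\frac L2=\frac{\beta\lambda^2}4,\qquad L-\lambda=s\lambda.\tag{8}$$
The proofs of Lemma 1(i)–(iii) and Lemma 2 use $\sigma>0$, but do not use $\mu>0$.

### A.1 Proof of Lemma 1

(i) Let $\bar\pi_j=\sum_{m>j}\pi_m$, which equals $\mathbf 1\{j<M\}$ or $(1-j/M)_+$. In both cases, $\bar\pi_{i+j+1}\le\bar\pi_i\bar\pi_j$. We have $\alpha=\eta\sum_j\bar\pi_jr^j$ and $\beta=\eta\sum_j\bar\pi_ja^j$. Since $r^k-a^k=\eta\ell\sum_{i+j=k-1}r^ia^j$,
$$\frac D\ell=\eta^2\sum_{i,j\ge0}\bar\pi_{i+j+1}r^ia^j\le\alpha\beta.\tag{9}$$
The claim for $\alpha_m-\beta_m$ is the last-iterate case with $M=m$.

(ii) Both sequences start at zero and have nonincreasing increments. Thus $\alpha_m\ge(m/M)\alpha_M$ and $\beta_m\ge(m/M)\beta_M$ for $m\le M$. Average these with the weights $\pi_m$.

(iii) The number $\lambda$ increases with $\beta$. At $\beta=1/K$, it equals $\lambda_\infty=\sqrt{2K}(\sqrt{2K}-\sqrt{2K-L})$. By (i),
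$$S\le\frac{\lambda^2\alpha\beta}2\le\frac{\lambda_\infty^2}{2\sigma K}=S_\infty .$$
As $M\to\infty$, we have $\alpha\to1/\sigma$ and $\beta\to1/K$. Hence $D/\ell\to1/(\sigma K)$ and $S\to S_\infty$.

(iv) Since $\ell\le L$, the condition $S<1$ gives
$$L\alpha=LD+L\beta<2(1+s)^2+2(1-s^2)=4+4s.\tag{10}$$
Suppose that $L\alpha\ge7$. By (i), $L\beta\ge L\alpha/(1+L\alpha)\ge7/8$. Then $s\le3/4$, which contradicts (10). Hence $L\alpha<7$, and (ii) gives $B<15$. ∎

### A.2 Proof of Lemma 2

Dividing the losses and $c$ by $\ell$, and multiplying $\eta$ by $\ell$, changes neither the iterates nor $S$, $B$ and $\zeta$. We therefore assume $\ell=1$. Then $r=a+\eta$, $0\le a<r\le1$ and $\beta_m\le\min\{1,1/L\}$.

Condition on $w=w_t$, and put $b=-\nabla P(w)$.

**Step 1: The product space.** Give $(\mathbb R^d)^p$ the inner product $\langle u,v\rangle=\frac1p\sum_k(u^k)^Tv^k$. Identify $x\in\mathbb R^d$ with $(x,\dots,x)$. Block averaging, denoted by $\Pi$, is the orthogonal projection onto these vectors. Define
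$$G_i(x)=f_i(w+x)-f_i(w)-\nabla f_i(w)^Tx-\frac\mu2\|x\|^2,\qquad G(u)=\frac1n\sum_k\sum_{i\in\mathcal D_k}G_i(u^k).$$
By Assumptions 1 and 2, $G$ is convex and $1$-smooth. Its gradient $g$ has blocks $g(u)^k=\frac1q\sum_{i\in\mathcal D_k}\nabla G_i(u^k)$. For $x\in\mathbb R^d$,
$$P(w+x)-P(w)=-\langle b,x\rangle+\frac\mu2\|x\|^2+G(x).\tag{11}$$
Put
$$h(u)=u-g(u),\qquad\phi(u)=G(u)-\tfrac12\|g(u)\|^2,\qquad V(u)=\frac1n\sum_k\sum_{i\in\mathcal D_k}\|\nabla G_i(u^k)-g(u)^k\|^2 .$$
All these functions vanish at zero. The map $h$ is $1$-Lipschitz, because it is the gradient of the convex, $1$-smooth function $\frac12\|u\|^2-G(u)$.

Every convex, $1$-smooth function satisfies (Nesterov 2004, Theorem 2.1.5)
$$G(v)\ge G(u)+\langle g(u),v-u\rangle+\tfrac12\|g(u)-g(v)\|^2 .$$
This rearranges to
$$\phi(u)\le\phi(v)+\langle g(u),h(u)-h(v)\rangle .$$
Taking $u=0$ shows that $\phi\ge0$.

In Case B, each $G_i$ is itself convex and $1$-smooth. Applying the inequality to each $G_i$ with $v=0$, and averaging, gives $\phi(u)\le\langle g(u),h(u)\rangle-\frac12V(u)$.

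Let $\chi=1$ in Case B and $\chi=0$ in Case A. Take any points $v_j$ and weights $\theta_j\ge0$ with sum $\vartheta\le1$. Placing the remaining weight on $v=0$, we obtain
$$\phi(u)\le\sum_j\theta_j\phi(v_j)+\Big\langle g(u),\,h(u)-\sum_j\theta_jh(v_j)\Big\rangle-\frac\chi2(1-\vartheta)V(u).\tag{12}$$

**Step 2: An invariant of the inner loop.** Let $u_m=(u_{k,m}-w)_{k=1}^p$. Update (1) becomes
$$u_{m+1}=ru_m+\eta\big(b-g(u_m)-\xi_m\big)=au_m+\eta\big(b+h(u_m)-\xi_m\big),\qquad u_0=0.\tag{13}$$
The $\xi_m$ are martingale differences, with $\mathbb E\|\xi_m\|^2=V_m:=\mathbb EV(u_m)$ and $\xi_0=0$. Define
$$H_m=\sum_{j<m}\eta a^{m-1-j}h(u_j),\quad N_m=-\sum_{j<m}\eta a^{m-1-j}\xi_j,\quad\Phi_m=\sum_{j<m}\eta a^{m-1-j}\mathbb E\phi(u_j).$$
The weights in each sum add up to $\beta_m\le1$, and $u_m=\beta_mb+H_m+N_m$.

Let $y_m=h(u_m)-H_m$. Then $g(u_m)+y_m=\beta_mb+N_m$, so the centered parts of $g(u_m)$ and $y_m$ add up to $N_m$. The inequality $\langle x,y\rangle\le\frac14\|x+y\|^2$, applied to those centered parts, gives
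$$\mathbb E\langle g(u_m),y_m\rangle\le\langle\beta_mb-\mathbb Ey_m,\mathbb Ey_m\rangle+\tfrac14\mathbb E\|N_m\|^2 .$$
Apply (12) with $u=u_m$, $v_j=u_j$ and $\theta_j=\eta a^{m-1-j}$ for $j<m$. Taking expectations yields
$$\mathbb E\phi(u_m)\le\Phi_m+\beta_m\langle b,\mathbb Ey_m\rangle-\|\mathbb Ey_m\|^2+E_m,\qquad E_m=\tfrac14\mathbb E\|N_m\|^2-\tfrac\chi2(1-\beta_m)V_m .$$
We have $\Phi_{m+1}=a\Phi_m+\eta\,\mathbb E\phi(u_m)\ge0$ and $\beta_{m+1}\ge\beta_m$. Thus, for $m\ge1$,
$$\frac{\Phi_{m+1}}{\beta_{m+1}}\le\frac{\Phi_{m+1}}{\beta_m}\le r\frac{\Phi_m}{\beta_m}+\eta\Big(\langle b,\mathbb Ey_m\rangle-\frac{\|\mathbb Ey_m\|^2}{\beta_m}+\frac{E_m}{\beta_m}\Big).$$

Put $\omega_{mj}=\eta r^{m-1-j}$. The recursions $H_{m+1}=rH_m+\eta y_m$ and $\alpha_{m+1}-\beta_{m+1}=r(\alpha_m-\beta_m)+\eta\beta_m$ give
$$H_m=\sum_{j=1}^{m-1}\omega_{mj}y_j,\qquad\alpha_m-\beta_m=\sum_{j=1}^{m-1}\omega_{mj}\beta_j .$$
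Define
$$H=\sum_m\pi_m\mathbb EH_m,\quad W=\sum_m\pi_m\sum_{j=1}^{m-1}\frac{\omega_{mj}}{\beta_j}\|\mathbb Ey_j\|^2,\quad R=\sum_m\pi_m\sum_{j=1}^{m-1}\frac{\omega_{mj}}{\beta_j}E_j .$$
Unrolling from $\Phi_1=0$ gives the first inequality below, and Cauchy–Schwarz gives the second:
$$\sum_m\pi_m\frac{\Phi_m}{\beta_m}\le\langle b,H\rangle-W+R,\qquad\|H\|^2\le DW.\tag{14}$$

**Step 3: Descent at the mean.** Let $x=\mathbb Ew_{t+1}-w=\beta b+\Pi H$. Apply (12) with $u=x$, $v_j=u_j$ and $\theta_j=\lambda\sum_{m>j}\pi_m\eta a^{m-1-j}$. These weights sum to $\lambda\beta\le1$. Since $x$ is deterministic, taking expectations gives
$$G(x)\le\lambda\sum_m\pi_m\Phi_m+\langle g(x),x-\lambda H\rangle-\tfrac12\|g(x)\|^2
\le\sum_m\pi_m\frac{\Phi_m}{\beta_m}+\tfrac12\|x-\lambda H\|^2 .$$
The second inequality uses $\lambda\le L\le1/\beta_m$ and $\Phi_m\ge0$.

Substitute this bound and (14) into (11). Since $\Pi H=x-\beta b$, we have
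$$\langle b,H\rangle=\langle b,x\rangle-\beta\|b\|^2,\qquad\langle x,H\rangle=\|x\|^2-\beta\langle b,x\rangle .$$
Using $\mu+1=L$, we obtain
$$P(w+x)-P(w)\le-\beta\|b\|^2+\lambda\beta\langle b,x\rangle-\Big(\lambda-\frac L2\Big)\|x\|^2+\frac{\lambda^2}2\|H\|^2-W+R .$$
By (8), the first three terms equal $-\beta\|b-\lambda x/2\|^2$. By (14), $\frac{\lambda^2}2\|H\|^2\le SW$. Hence
$$P(w+x)-P(w)\le-Q+R,\qquad Q=\beta\|b-\lambda x/2\|^2+(1-S)W .$$
Identity (8) also gives $sb=(b-\lambda x/2)+\lambda\Pi H/2$. By the triangle inequality and Cauchy–Schwarz,
$$s^2\|b\|^2\le\Big(\|b-\lambda x/2\|+\sqrt{SW/2}\Big)^2\le\Big(\frac1\beta+\frac S{2(1-S)}\Big)Q\le\frac Q{\beta(1-S)},$$
where the last step uses $\beta\le1$. Since $s^2\ge1/2$,
$$P(\mathbb Ew_{t+1})\le P(w)-\frac{\beta(1-S)}2\|b\|^2+R.\tag{15}$$

**Step 4: The noise.** Write $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$ and $Y_m=\sum_{j=1}^{m-1}\omega_{mj}V_j/\beta_j$.

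The map $u\mapsto au+\eta h(u)$ is $r$-Lipschitz. Hence (13) gives $\operatorname{Var}(u_{m+1})\le r^2\operatorname{Var}(u_m)+\eta^2V_m$. Using $r^2\le r$ and $L\le1/\beta_j$, we get $L\operatorname{Var}(u_m)\le\eta Y_m$. Smoothness of $P$, independence of the Workers and $p\ge2$ now give
$$\mathbb EP(w_{t+1})-P(\mathbb Ew_{t+1})\le\frac L2\operatorname{Var}(w_{t+1})\le\frac L{2p}\sum_m\pi_m\operatorname{Var}(u_m)\le\frac\eta4\sum_m\pi_mY_m .$$

Next, $\mathbb E\|N_j\|^2=\sum_{i=1}^{j-1}\eta^2a^{2(j-1-i)}V_i$. The coefficient of $V_i$ in $\sum_{j=1}^{m-1}\omega_{mj}\mathbb E\|N_j\|^2/\beta_j$ is therefore at most
$$\frac{\omega_{mi}}{\beta_i}\cdot\frac{\eta^2}r\sum_{k\ge0}\Big(\frac{a^2}r\Big)^k=\frac{\omega_{mi}}{\beta_i}\cdot\frac{\eta^2}{r-a^2}\le\eta\frac{\omega_{mi}}{\beta_i}.$$
It follows that $R\le\big(\frac\eta4-\frac\chi2(1-\beta_M)\big)\sum_m\pi_mY_m$. Combining these bounds with (15),
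$$\mathbb EP(w_{t+1})\le P(w)-\frac{\beta(1-S)}2\|b\|^2+\frac{\eta-\chi(1-\beta_M)}2\sum_m\pi_mY_m.\tag{16}$$
In Case B, the last term is nonpositive, which proves the lemma.

For Case A, we first show that
$$\mathbb E\|u_j\|^2\le2\alpha_j^2\|b\|^2\qquad(0\le j\le M).\tag{17}$$
This holds for $j=0$. If it holds for some $j<M$, then (13), Minkowski's inequality and $V_j\le\nu^2\mathbb E\|u_j\|^2$ give
$$\mathbb E\|u_{j+1}\|^2\le\big[(\sqrt2r\alpha_j+\eta)^2+2\eta^2\nu^2\alpha_j^2\big]\|b\|^2 .$$
Since $2\eta\nu^2\alpha_j\le\zeta<1$, the second term in the bracket is at most $\eta\alpha_{j+1}=\eta r\alpha_j+\eta^2$. As $2\sqrt2+1\le4$, the bracket is at most $2(r\alpha_j+\eta)^2=2\alpha_{j+1}^2$. This proves (17).

Lemma 1(i) gives $\alpha_j\le B\beta_j$ for $j\le M$, and $\alpha\le B\beta$. Hence $Y_m\le2\nu^2\alpha_MB\alpha_m\|b\|^2$. The last term of (16) is thus at most
$$\eta\nu^2\alpha_MB^2\beta\|b\|^2=\frac{\zeta\beta}2\|b\|^2 .$$
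This proves the lemma in Case A. ∎

### A.3 Proof of Theorem 1

We keep the normalization and notation of A.2. Bound (17) also holds in Case B. Indeed, $\|rx-\eta\nabla G_i(x)\|\le r\|x\|$ for each $i$, so $\|u_j\|\le\alpha_j\|b\|$ for every sequence of draws.

Let $v=w^*-w$ and $\Delta=P(w)-P(w^*)$. By (11),
$$\langle b,v\rangle=\Delta+\frac\mu2\|v\|^2+G(v).$$
Convexity of $G$, followed by smoothness between $u$ and $0$, gives
$$\langle g(u),v\rangle\le G(v)-G(u)+\langle g(u),u\rangle\le G(v)+\tfrac12\|u\|^2 .$$
By (13), $\mathbb Eu_m=\sum_{j=0}^{m-1}\omega_{mj}(b-\mathbb Eg(u_j))$, and these weights sum to $\alpha_m$. With (17), we get
$$\langle\mathbb Eu_m,v\rangle\ge\alpha_m\Big(\Delta+\frac\mu2\|v\|^2\Big)-\alpha_m^3\|b\|^2 .$$
Jensen's inequality and (17) then give
$$\mathbb E\|w_{t+1}-w^*\|^2\le\sum_m\pi_m\mathbb E\|u_m-v\|^2\le(1-\mu\alpha)\|v\|^2-2\alpha\Delta+2\alpha\alpha_MB\|b\|^2 .$$

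Put $A=8\alpha B^2/\gamma$ and
$$\Psi_t=\|w_t-w^*\|^2+A\big(P(w_t)-P(w^*)\big).$$
By Lemma 1, $\alpha_M\le B\beta_M\le2B\beta$. Hence $A\gamma\beta/2\ge2\alpha\alpha_MB$. Adding $A$ times the inequality of Lemma 2 removes the term in $\|b\|^2$:
$$\mathbb E[\Psi_{t+1}\mid w_t]\le\Psi_t-J,\qquad J=\mu\alpha\|v\|^2+2\alpha\Delta .$$
Strong convexity gives $\Delta\ge\frac\mu2\|v\|^2$, so $\|v\|^2\le J/(2\mu\alpha)$. Also, $A\Delta\le AJ/(2\alpha)$. Therefore $\Psi_t\le\tau J$, and $\mathbb E\Psi_{t+1}\le(1-1/\tau)\mathbb E\Psi_t$.

Finally, $L\alpha<7$ gives
$$\Psi_0\le\Big(1+\frac{AL}2\Big)\|w_0-w^*\|^2\le\frac{29B^2}\gamma\|w_0-w^*\|^2 .$$
Since $\|w_t-w^*\|^2\le\Psi_t$, the theorem follows. ∎

### A.4 Proof of Theorem 2

We return to the original scale. If every $f_i$ equals $\frac\mu2\|w\|^2$, then $w_{t+1}=(1-\mu\alpha)w_t$ with $1-\mu\alpha\ge0$. This settles the case $\varrho=1-\mu\alpha$.

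In the other case, $1-2s(1-S)>0$, and this implies $\lambda>\mu$. To see why, suppose that $\lambda\le\mu$. Lemma 1(i) and (8) would give $S\le\lambda\alpha(1-s)\le1-s$, and hence $1-2s(1-S)\le1-2s^2\le0$.

Thus $\theta=(L-\lambda)/\ell=s\lambda/\ell$ lies in $(0,1)$. Define the unit vectors and matrices
$$v_k=\sqrt\theta\,e_1+\sqrt{1-\theta}\Big(\cos\frac{2\pi k}p\,e_2+\sin\frac{2\pi k}p\,e_3\Big),\qquad A_k=LI-\ell v_kv_k^T .$$
Take $f_i(w)=\frac12w^TA_kw$ for $i\in\mathcal D_k$. The eigenvalues of $A_k$ are $\mu$ and $L$, so $w^*=0$. Worker $k$ returns $w_t-(\beta I+Dv_kv_k^T)z$.

Since $\frac1p\sum_kv_k=\sqrt\theta e_1$, we have $\frac1p\sum_kv_kv_k^Te_1=\theta e_1$. If $w_t$ is a multiple of $e_1$, then $z=\lambda w_t$, and (8) gives
$$w_{t+1}=\big(1-\lambda\beta-\lambda\theta D\big)w_t=\big(1-2(1-s)-2sS\big)w_t=-\big(1-2s(1-S)\big)w_t .$$
Take $w_0=e_1$. ∎

### A.5 Proof of Theorem 3

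Expanding (5) shows that $S_\infty<1$ is equivalent to $3K-\mu<2\sqrt{2K(2K-L)}$. Both sides are positive, so squaring gives the equivalent condition
$$7K^2-(8L-6\mu)K-\mu^2>0 .$$
The positive root of this quadratic is $L+c^*$. Thus $S_\infty<1$ for $c>c^*$, and $S_\infty>1$ for $c<c^*$. At $c=0$, the condition reads $\kappa^2-6\kappa+1<0$, which means $\kappa<3+2\sqrt2$.

(a) We have $S\le S_\infty$, $\alpha_M\le1/\sigma$ and $B\le K/\sigma$. The first step size condition therefore gives $\zeta<1-S_\infty$ in Case A. The second gives $\ell(\eta+\beta_M)\le\sigma/K+\ell/K=1$, so Case B applies. In both cases, Theorem 1 gives the claim.

(b) By Lemma 1(iii), $S>1$ for all large $M$. Apply Theorem 2.

(c) Since $\lambda>L/2\ge\mu$, the vectors $v_k$ of A.4 are defined. Give half of the losses on Worker $k$ the Hessian $A_k+\ell v_kv_k^T$, and give the other half the Hessian $A_k-\ell v_kv_k^T$. All eigenvalues lie in $\{L,2\mu-L\}$ and $F_k$ is unchanged. Both assumptions therefore hold.

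Let $b=-\nabla P(w_t)$. The displacement of Worker $k$ is $\beta b+(X_{k,M}-\beta)(v_k^Tb)v_k$. Here the $X_{k,M}$ are independent copies of $X_M$, defined with independent uniform signs by
$$X_0=0,\qquad X_{m+1}=(r\pm\eta\ell)X_m+\eta .$$
We have $\mathbb EX_m=\alpha_m$ and $\operatorname{Var}X_{m+1}\ge r^2\operatorname{Var}X_m+\eta^2\ell^2\alpha_m^2$. Since $1-r^2\le2\eta\sigma$,
$$\liminf_{M\to\infty}\operatorname{Var}X_M\ge\frac{\eta\ell^2}{2\sigma^3}.$$

Put $x_t=e_1^Tw_t$. The Hessian of $P$ is symmetric and has $e_1$ as an eigenvector with eigenvalue $\lambda$, so $e_1^Tb=-\lambda x_t$. As in A.4, $\mathbb E[x_{t+1}\mid w_t]=-(1-2s(1-S))x_t$. By Jensen's inequality over $k$,
$$\operatorname{Var}(x_{t+1}\mid w_t)=\frac{\theta\operatorname{Var}X_M}{p^2}\sum_k(v_k^Tb)^2\ge\frac{\theta^2\lambda^2\operatorname{Var}X_M}p\,x_t^2 .$$
Consequently $\mathbb Ex_{t+1}^2\ge C_M\mathbb Ex_t^2$, where
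$$C_M=1-4s(1-S)+\frac{s^2\lambda^4}{p\ell^2}\operatorname{Var}X_M .$$
We have $\sigma\le L$, and $s\lambda^4=L^4s/(1+s)^4\ge L^4/16$ for $s\in[1/\sqrt2,1]$. Hence
$$\liminf_{M\to\infty}\frac{C_M-1}s\ge\frac{\eta L}{32p}-4(1-S_\infty)>0 .$$
For large $M$ and $w_0=e_1$, the second moment grows geometrically. ∎

### A.6 Proof of Theorem 4

(a) By Theorem 2, convergence on all instances requires $S<1$. Lemma 1(iv) then gives $\mu\alpha<7/\kappa$. On the instance $f_i=\frac\mu2\|w\|^2$, each iteration multiplies the squared error by $(1-\mu\alpha)^2\ge1-14/\kappa$.

(b) The numerator of (5) decreases in $c$ and equals $L/7$ at $c=L/7$. Hence $S\le1/(1+\varepsilon)$, and $1-S\ge\varepsilon/2$.

We also have $\alpha_M\le7/L$ and $B\le8$. In Case A with $\nu=L$, this gives $\zeta\le896\eta L\le\varepsilon/4$. For strongly convex losses and $\eta=1/(8L)$, we have $\ell(\eta+\beta_M)\le\frac18+\frac78=1$, so Case B applies. In both cases, $4B^2/\gamma\le1024\sqrt\kappa$.

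The choice of $M$ gives $r^M\le\varepsilon$, so $\alpha\ge(1-\varepsilon)/\sigma$. Therefore
$$\frac1{2\mu\alpha}\le\frac{1+(1+\varepsilon)\kappa/7}{2(1-\varepsilon)}=\frac\kappa{14}+O(\sqrt\kappa).$$
Adding the two terms of $\tau$ proves the claim. ∎

### A.7 Proof of Corollary 1

Fix $\eta$, $M$ and $L$. The numbers $\beta$, $s$ and $\lambda$ do not depend on $\mu$. By the series in (9), $S$ is continuous and nonincreasing in $\mu\ge0$.

At $\mu=0$, we have $\alpha=\eta M$ and $\ell=L$. The computation in (10) shows that $S-1$ has the sign of $\eta ML-4-4s$, where $s^2=\frac12\big(1+(1-\eta L)^M\big)$.

The first claim follows from $s\ge1/\sqrt2$. If $\eta ML\ge6.84$, then $(1-\eta L)^M\le e^{-6.84}$, so $4+4s<6.831$. Thus $S>1$ at $\mu=0$, and by continuity also for small $\mu>0$. ∎

### A.8 Proof of Corollary 2

Assumption 1 implies Assumption 2 with $\mu=-L$. For this value, (7) gives $c^*=\sqrt{8/7}\,L$.

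If $c>c^*$, then $\sigma>0$. The computation in A.5 gives $\gamma>0$, so Lemma 2 applies. Summing it over $t$ proves the first bound. The contraction follows from $\|\nabla P(w)\|^2\ge2\mu_P(P(w)-P(w^*))$.

Now let $c<c^*$. If $c>L$, then $S\to S_\infty>1$ as $M\to\infty$. If $c\le L$, then $r\ge1$, so $\alpha\to\infty$ and $S\to\infty$. In both cases, $S>1$ for large $M$.

The construction in A.4 applies with $\ell=2L$ and $\theta=(L-\lambda)/(2L)\in(0,1)$, and its iterates diverge. For $p\ge3$ and $d=3$,
$$\frac1p\sum_kv_kv_k^T=\operatorname{diag}\Big(\theta,\frac{1-\theta}2,\frac{1-\theta}2\Big).$$
The Hessian of $P$ is therefore $\operatorname{diag}(\lambda,L\theta,L\theta)$, which is positive definite. ∎
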